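\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\Vol}{\mathcal V}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Frequency Control in Combined Power and Heating Networks with Heat Losses: Exact Conditions for Stability under All Heating Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heat pumps in district heating systems can support the frequency of a power grid, and feedback of the average water temperature then gives optimal power sharing. Qin and Lestas proved that this scheme is locally stable when the heat leaving the water does not depend on its temperature. We allow heat losses and demands that are arbitrary smooth nondecreasing functions of the local temperature. For constant water flows and a lossless grid with equilibrium line angles below $\pi/2$, we prove that local exponential stability holds for all heating topologies and all losses if and only if at most one heat pump is converter-linked and every heating system has at least a critical volume. For a frequency-dependent heat pump and first-order heat sources with gains $r_k$ and time constants $\tau_k$, this volume is $\sum r_k\tau_k+(\sum r_k\sum r_k\tau_k^2)^{1/2}$. If the condition fails, an arbitrarily weak temperature dependence destabilizes suitably chosen heating loops. For first-order sources we also give two modified control signals that restore local stability for all gains and any number of heat pumps. Finally, for such sources and frequency-dependent heat pumps, we find the exact volume from which the thermal dynamics are globally exponentially contracting for all topologies, all Lipschitz losses and all time-varying flows with positive upper and lower bounds.
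\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{ll}
$M_j,\ D_j,\ \omega_j$ & Inertia, damping and frequency deviation at bus $j$\\
$B_{ij},\ \eta_{ij}$ & Susceptance and angle difference of line $(i,j)$\\
$p^G,\ p^P,\ p^L$ & Electric power deviations of generators, heat pumps and loads\\
$h^G,\ h^P,\ h^L$ & Heat power deviations of conventional sources, heat pumps and withdrawals\\
$r_k,\ \tau_k$ & Gain and time constant of conventional heat source $k$\\
$\Vol,\ \bar T$ & Total volume and average temperature of a heating system\\
$K$ & Diagonal matrix of the temperature sensitivities of the withdrawals
\end{tabular}

\section{Introduction}

\subsection{Background and motivation}
A heat pump can change its electricity consumption within seconds, and the water in a district heating system can absorb the resulting heat imbalance. Heat pumps are therefore attractive for primary frequency control. Their use couples two networks, and an operator needs to know that the coupled system is stable and that its sources share the load economically.

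Qin and Lestas \cite{QL} obtained both properties by feeding back the volume-weighted average temperature. In their model the heat taken from the water is constant. The average temperature then integrates the net heat supply, and the pipe network drops out of the feedback loop.

In practice, pipes lose more heat when they are warmer, consumers draw more, and heat pumps become less efficient. These effects are unevenly distributed, so they bring the pipe network and its transport delays back into the loop. They are dissipative, and one might expect them to be harmless. We show that they can cause instability, and we determine which designs are safe from this in every heating network.

\subsection{Literature survey}
Passivity conditions for primary frequency control in general power networks were given in \cite{Kasis}. The heating model that we use comes from \cite{Machado}, and an electro-thermal system with local temperature feedback was studied in \cite{KS}. The closest work is \cite{QL}. Its main stability result, \cite[Thm.~5]{QL}, proves local convergence for all gains and topologies, with heat pumps acting either as frequency-dependent loads (Mode~1) or as converter-linked loads (Mode~2). The average temperature plays a role there like that of the average DC voltage in \cite{WL}.

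Yi and Lestas \cite{YL} have since included secondary frequency control. They prove local stability for regulators computed from matrix inequalities for a given heating network. Their theorems also concern a model with constant flows and no heat loss, and losses enter only in their numerical validation. We know of no earlier topology-independent stability condition for average-temperature feedback under nonuniform losses.

Our tools are classical. We describe losses by the residence time of heat in a compartmental system \cite{JS}. We treat its unknown distribution by a small-gain argument, as in the theory of delay-independent stability \cite{CL}. The global result uses the $\ell^1$ contraction of compartmental systems \cite{MKO}, and our filter is of the type used in internal model control \cite{MZ}. Feedback regulation of the total mass of a compartmental system, with a different control law, was studied in \cite{BP}.

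\subsection{Contributions}
We extend \cite[Thm.~5]{QL} to withdrawals of heat that increase with the local temperature. As in \cite{QL}, the grid is lossless and its equilibrium line angles are below $\pi/2$.
\begin{enumerate}
\item For constant flows and the unchanged controllers of \cite{QL}, we give a necessary and sufficient condition for local exponential stability under all heating topologies and losses (Theorem~\ref{thm.main}). It remains exact for stable heat sources of any order with positive static gain, passive or not (Corollary~\ref{cor.general}).
\item For first-order sources and constant flows, we remove all restrictions on gains and modes by changing the control signal (Theorem~\ref{thm.fix}). One signal uses the loss coefficients, and the corresponding result contains \cite[Thm.~5]{QL} as its lossless case. The other needs no knowledge of the losses.
\item For Mode~1 and first-order sources, we give the exact condition for convergence from all thermal initial states under all topologies, Lipschitz losses and time-varying flows with positive bounds (Theorem~\ref{thm.global}).
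\end{enumerate}
For a Mode~1 system whose sources have total gain $r$ and a common time constant $\tau$, the two exact conditions are $\Vol\ge2r\tau$ and $\Vol\ge4r\tau$.

Sections~\ref{sec.prelim} and~\ref{sec.model} set up the model. Stability is treated in Section~\ref{sec.stab}, power sharing in Section~\ref{sec.share} and higher-order dynamics in Section~\ref{sec.general}. Section~\ref{sec.cases} gives two examples and Section~\ref{sec.concl} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec.prelim}
The power grid is a connected graph $(N_e,E_e)$ with arbitrarily oriented lossless lines and constant voltage magnitudes. Its generator buses form the set $N_e^G$. Finitely many heating systems, called \emph{areas}, are attached to it, each through one heat pump at its own bus. We write $H_1$ and $H_2$ for the buses with heat pumps in Modes~1 and~2, and assume that $N_0=N_e\setminus H_2$ is nonempty. Different areas may use different modes. We omit the area index where no confusion can arise.

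Each area is a connected directed graph. Its edges carry positive flows that are conserved at the nodes, so the graph is strongly connected. The heat pump and the conventional sources occupy distinct edges, and the set $E_h^G$ of conventional sources is nonempty. We call both edges and nodes \emph{compartments}. Compartment $i$ has volume $V_i>0$ and temperature $T_i$, and $q_{li}\ge0$ is the flow from compartment $l$ into compartment $i$. Units are chosen so that water has unit heat capacity per volume. Flows are constant except in Section~\ref{sec.global}.

\section{Model Formulation}\label{sec.model}
The model is that of \cite{QL}, apart from the temperature dependence of $h^L$ in \eqref{eq.heat}.

\subsection{Electric power system}
With $p_{ij}=B_{ij}\sin\eta_{ij}$ and $B_{ij}>0$, the grid obeys
\begin{subequations}\label{eq.grid}
\begin{align}
\dot\eta_{ij}&=\omega_i-\omega_j, &&(i,j)\in E_e,\\
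M_j\dot\omega_j&=p_j^G-p_j^L-p_j^P-D_j\omega_j+\sum_{i:i\to j}p_{ij}-\sum_{k:j\to k}p_{jk}, &&j\in N_0 .
\end{align}
\end{subequations}
The loads $p^L_j$ are constant and $D_j>0$. Generator buses have $M_j>0$. The other buses of $N_0$ have $M_j=0$ and $p^G_j=0$, and $p_j^P=0$ where there is no heat pump.

\subsection{Heating system}
Let $V=\diag(V_i)$ and $(A_hT)_i=\sum_lq_{li}(T_i-T_l)$. The temperatures in an area satisfy
\begin{equation}\label{eq.heat}
V\dot T=-A_hT+h^G+h^P-h^L(T).
\end{equation}
The vectors $h^G$ and $h^P$ are supported on the source edges and on the heat pump edge. Conservation of flow gives $A_h\one=0$ and $\one^TA_h=0$, and $A_h+A_h^T$ is the Laplacian of a connected weighted graph. The total volume is $\Vol=\one^TV\one$ and the average temperature is $\bar T=\one^TVT/\Vol$.

\begin{assum}\label{as.loss}
The heat withdrawn from compartment $i$, by consumers and by losses together, is a continuously differentiable nondecreasing function $h_i^L(T_i)$.
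\end{assum}
This assumption is in force throughout. In \cite{QL} every $h_i^L$ is constant. At an equilibrium $T^*$ we put $K=\diag\big((h_i^L)'(T_i^*)\big)$, and we call the entries $K_i\ge0$ the \emph{slopes}.

\subsection{Generation control}
Generators and conventional heat sources follow
\begin{subequations}\label{eq.control}
\begin{align}
\tau_{e,j}\dot p_j^G&=-p_j^G-\omega_j/Q_{e,j}, &&j\in N_e^G,\\
\tau_k\dot h_k^G&=-h_k^G-r_k\bar T, &&k\in E_h^G.\label{eq.source}
\end{align}
\end{subequations}
All constants are positive. The cost coefficients are $Q_{e,j}$ and $1/r_k$.

\subsection{Heat pump}
The heat pump at bus $j$ injects the heat $C_{o,j}p_j^P$ into its edge, where $C_{o,j}>0$ is its coefficient of performance. With constants $a_j,m_j>0$, its two modes are
\begin{subequations}\label{eq.pump}
\begin{align}
\text{Mode 1:}\quad&p_j^P=a_j\omega_j,\\
\text{Mode 2:}\quad&\omega_j=m_j\bar T,\qquad p_j^P=\sum_{i:i\to j}p_{ij}-\sum_{k:j\to k}p_{jk}.\label{eq.mode2}
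\end{align}
\end{subequations}

\begin{rem}[Temperature-dependent performance]
Suppose that the heat output is instead a $C^1$ function $\Phi(p^P_j,T_i)$, where $i$ is the heat pump edge, with $\partial_1\Phi>0$ and $\partial_2\Phi\le0$. The linearization is then that of our model with $C_{o,j}=\partial_1\Phi$ and with $K_i$ increased by $-\partial_2\Phi$. The stability guarantees of Theorems~\ref{thm.main} and~\ref{thm.fix}(a) therefore cover this case.
\end{rem}

\section{Stability of the Combined Network with Heat Losses}\label{sec.stab}
We consider equilibria that satisfy the usual security constraint.
\begin{assum}\label{as.angle}
At the equilibrium, $|\eta_{ij}^*|<\pi/2$ for all $(i,j)\in E_e$.
\end{assum}
The signed sums of $\eta$ around the cycles of the grid are conserved. We call an equilibrium \emph{exponentially stable} if the Jacobian is Hurwitz when these sums are held fixed. We call it \emph{unstable} if that Jacobian has an eigenvalue with positive real part.

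Exponential stability implies the conclusion of \cite[Thm.~5]{QL}, with a rate: every solution that starts in some open neighborhood converges exponentially to an equilibrium. Indeed, the implicit function theorem gives an equilibrium for all nearby values of the cycle sums, and one quadratic form serves as a Lyapunov function about each of them.

\subsection{The critical volume}
Let $L$ be the Laplacian of the grid with weights $B_{ij}\cos\eta_{ij}^*$, partitioned into blocks $L_{00},L_{02},L_{20},L_{22}$ according to $N_0$ and $H_2$. For $j\in N_0$ put
\[
Y_j(s)=M_js+D_j+a_j+\frac{1}{Q_{e,j}(1+\tau_{e,j}s)},
\]
omitting the terms of absent devices, and let $Y=\diag(Y_j)$. Seen from the Mode~2 buses, the grid has the admittance
\begin{equation}\label{eq.Yg}
Y_g(s)=\frac1s\Big(L_{22}-L_{20}\big(sY(s)+L_{00}\big)^{-1}L_{02}\Big).
\end{equation}

For each area let $\mathcal S$ be the set of heat injections that respond to $\bar T$. It contains the conventional sources, with $R_k(s)=r_k/(1+\tau_ks)$. If the area is the only one in Mode~2, it also contains the heat pump, with $R_k(s)=m_jC_{o,j}Y_g(s)$. Put $R=\sum_{k\in\mathcal S}R_k$ and $S=\sum_{k\in\mathcal S}|R_k|$. The \emph{critical volume} of a Mode~1 area, or of a sole Mode~2 area, is
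\begin{equation}\label{eq.Vc}
\Vol_c=\sup_{\nu>0}\ \frac{\sqrt{S(\ii\nu)^2-\big(\re R(\ii\nu)\big)^2}-\im R(\ii\nu)}{\nu}.
\end{equation}

We separate the data that a designer is likely to know from the rest. A \emph{design} consists of the grid, the parameters and modes in \eqref{eq.control}--\eqref{eq.pump}, the total volume of each area, and an operating point $(\eta^*,\omega^*,p^{G*},p^{P*},h^{G*},\bar T^*)$. The operating point must satisfy Assumption~\ref{as.angle} and the steady-state form of \eqref{eq.grid}, \eqref{eq.control} and \eqref{eq.pump}.

A \emph{realization} of the design specifies, for each area, a graph with the positions of the devices, volumes with the prescribed sum, flows, withdrawals, and a vector $T^*$ with average $\bar T^*$ that makes the operating point an equilibrium of \eqref{eq.grid}--\eqref{eq.pump}.

\begin{thm}[Stability]\label{thm.main}
The equilibrium is exponentially stable in every realization of a design if and only if
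\begin{enumerate}
\item[(i)] at most one area is in Mode~2, and
\item[(ii)] every area satisfies $\Vol\ge\Vol_c$.
\end{enumerate}
Otherwise, for every $\delta>0$, there is a realization with an unstable equilibrium in which each area is a single loop with at most one nonzero slope, and that slope is smaller than $\delta$.
\end{thm}

\begin{prop}[Value of the critical volume]\label{prop.Vc}
The critical volume is finite. In Mode~1,
\begin{equation}\label{eq.closed}
\Vol_c=\sum_kr_k\tau_k+\Big(\sum_kr_k\Big)^{1/2}\Big(\sum_kr_k\tau_k^2\Big)^{1/2}.
\end{equation}
\end{prop}
The proofs are in Appendices~\ref{ap.main} and~\ref{ap.Vc}. The underlying mechanism is that injected heat is lost after a delay, and the sources then react to that loss as they would to a new load. The condition $\Vol\ge\Vol_c$ says that this reaction is amplified at no frequency. If it is amplified at some frequency, a loop that circulates at that frequency resonates with it. Two Mode~2 areas swing against each other through the grid, and this always produces amplification at low frequencies.

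\begin{rem}[A known heating network]\label{rem.tc}
The condition is exact for the class of all realizations, and a particular realization can be stable without it. Think of a water parcel as a Markov chain that jumps from $l$ to $i$ at rate $q_{li}/V_l$. Let the \emph{circulation time} $t_c$ be the largest expected duration of a trip from one compartment to another and back. For a single loop with flow $q$ it equals $\Vol/q$. In a given realization, the inequality $\Vol>t_c\sum_kr_k$ can replace (ii) for a Mode~1 area as a sufficient condition, whatever the slopes. This is proved in Appendix~\ref{ap.main}.
\end{rem}

\subsection{Stability for all gains}
A design that violates (i) or (ii) can be repaired by replacing $\bar T$ in \eqref{eq.source} and \eqref{eq.mode2} with another signal.

The first choice is a weighted average. The matrix $-(A_h+K)V^{-1}$ is irreducible and has nonnegative off-diagonal entries. By the Perron--Frobenius theorem, there are a unique positive vector $v$ and a number $\gamma$ such that
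\begin{equation}\label{eq.perron}
v^T(A_h+K)=\gamma v^TV,\qquad v^TV\one=\Vol .
\end{equation}
Multiplication by $\one$ gives $\gamma=v^TK\one/\Vol\ge0$. Put $T^v=v^TVT/\Vol$. If $K$ is zero or proportional to $V$, then $v=\one$ and $T^v=\bar T$.

The second choice is the state $\hat T$ of the filter
\begin{equation}\label{eq.filter}
\Vol\dot{\hat T}=\one^T(h^G+h^P)-\frac{\Vol}{\tau_f}(\hat T-\bar T).
\end{equation}
To tune it, linearize the grid, the controllers and the lossless averaged equations $\Vol\dot{\bar T}=\one^T(h^G+h^P)-y$, with one load input $y$ per area. This \emph{reference system} is exponentially stable, as shown in Appendix~\ref{ap.fix}. Hence there are constants $\Gamma_T,\Gamma_h$ such that its transfer functions satisfy, in each area and for all $\re s\ge0$,
\begin{equation}\label{eq.Gamma}
\Vol|\bar T|\le\Gamma_T\|y\|_\infty,\qquad\|h^G+h^P\|_1\le\Gamma_h\|y\|_\infty .
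\end{equation}
These constants depend on $\eta^*$, but not on the slopes or the heating topologies.

\begin{thm}[Stability for all gains]\label{thm.fix}
Let the numbers of areas in the two modes, the gains, the time constants and the volumes be arbitrary. An equilibrium of the modified closed loop that satisfies Assumption~\ref{as.angle} is exponentially stable in each of the following cases.
\begin{enumerate}
\item[(a)] Every area uses $T^v$, with $v$ given by \eqref{eq.perron} for the slopes at that equilibrium.
\item[(b)] Every area uses $\hat T$ with $\tau_f>\Gamma_T+t_c\Gamma_h$. The slopes are arbitrary.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{ap.fix}. The case $K=0$ of part (a) is \cite[Thm.~5]{QL}. Part (b) needs no loss data. Its price is the steady-state offset $\hat T^*-\bar T^*=\tau_f\one^T(h^{G*}+h^{P*})/\Vol$.

\subsection{Large deviations and time-varying flows}\label{sec.global}
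We return to the signal $\bar T$ and consider a Mode~1 area. Its state $X=(T,h^G)$ obeys \eqref{eq.heat} and \eqref{eq.source}, with $h^P$ as an input. We call time-varying edge flows \emph{admissible} if they are piecewise continuous, conserved at the nodes, and bounded above and below by positive constants. With $\tau_{\max}=\max_k\tau_k$, define
\begin{equation}\label{eq.Vg}
\Vol_g=\min_{0<\sigma<1/\tau_{\max}}\psi(\sigma),\qquad\psi(\sigma)=\sum_k\frac{r_k}{\sigma(1-\sigma\tau_k)} .
\end{equation}

\begin{thm}[Global stability of a Mode 1 area]\label{thm.global}\leavevmode
\begin{enumerate}
\item[(a)] Let $\Vol\ge\Vol_g$. For every topology, all admissible flows and all globally Lipschitz withdrawals, there are $C,\alpha>0$ such that the differences $\Delta X,\Delta h^P$ between any two solutions and between their inputs satisfy
\begin{equation}\label{eq.iss}
\|\Delta X(t)\|\le Ce^{-\alpha t}\|\Delta X(0)\|+C\int_0^te^{-\alpha(t-t')}\|\Delta h^P(t')\|\,dt' .
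\end{equation}
\item[(b)] Let $\Vol<\Vol_g$. There is a network with this total volume and these sources, admissible periodic flows and one linear withdrawal, in which two solutions with the same input diverge exponentially.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{ap.global}. Suppose that all areas are in Mode~1 and satisfy the hypotheses of (a) with constant flows, and take an equilibrium that satisfies Assumption~\ref{as.angle}. The grid is then autonomous and locally exponentially stable, with a synchronous frequency fixed by the total electric load. By \eqref{eq.iss}, only the electrical variables need to start near the equilibrium. The initial temperatures and heat outputs can be arbitrary.

\section{Power Sharing in the Combined Network}\label{sec.share}
The optimality results of \cite{QL} carry over, by the same argument, when the demand includes the heat actually lost. Let $\ell^*=\one^Th^L(T^*)$ in each area, and write $p^U_j=D_j\omega_j$.

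\begin{prop}[Optimality]\label{prop.share}
Consider an equilibrium under any of the signals $\bar T$, $T^v$, $\hat T$. Its power allocation minimizes
\[
\frac12\sum_{j\in N_e^G}Q_{e,j}(p_j^G)^2+\frac12\sum_{j\in N_0}\frac{(p_j^U)^2}{D_j}+\frac12\sum_{j\in H_1}\frac{(p_j^P)^2}{a_j}+\frac12\sum_{j\in H_2}\frac{m_j}{C_{o,j}}\sum_{k\text{ in area }j}\frac{(h_k^G)^2}{r_k}
\]
subject to $\one^T(p^G-p^U-p^P-p^L)=0$ and to the heat balance $\one^Th^G+C_{o,j}p_j^P=\ell^*$ in each Mode~2 area. In each Mode~1 area, $h^{G*}$ minimizes $\frac12\sum_k(h^G_k)^2/r_k$ subject to $\one^Th^G=\ell^*-C_{o,j}p_j^{P*}$.
\end{prop}
The proof is in Appendix~\ref{ap.rest}. The number $\ell^*$ is held fixed in these problems, so the proposition does not assert that the losses are minimized.

\section{General Generation Dynamics}\label{sec.general}
Higher-order heat sources are admitted in \cite{QL} under a passivity assumption. For stability under all losses, passivity is not sufficient, since the sources \eqref{eq.source} are passive and may violate (ii). The next result shows that it is not necessary either.

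\begin{assum}\label{as.general}
Each equation in \eqref{eq.control} is replaced by a finite-dimensional $C^1$ system whose linearization at the operating point has a Hurwitz state matrix. For each generator, the transfer function from $-\omega_j$ to $p_j^G$ has nonnegative real part for $\re s\ge0$. For each heat source, the transfer function $R_k$ from $-\bar T$ to $h_k^G$ satisfies $R_k(0)>0$.
\end{assum}

\begin{cor}[Stability]\label{cor.general}
Under Assumption~\ref{as.general}, Theorem~\ref{thm.main} holds with these transfer functions in $Y_j$ and in \eqref{eq.Vc}, and $\Vol_c$ is finite. If all sources of a Mode~1 area have nondecreasing step responses, then \eqref{eq.closed} holds with $r_k=R_k(0)$ and with the mean response times $\tau_k=-R_k'(0)/R_k(0)$.
\end{cor}
The proof is in Appendix~\ref{ap.rest}. For example, a cascade of two or more first-order lags is not passive. It is covered by \eqref{eq.closed}, with $\tau_k$ equal to the sum of its time constants.

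\section{Case Studies}\label{sec.cases}

\subsection{Case study 1: A small loop in Mode 1}
Take a loop with two edges and two nodes, with unit volumes and unit flow. One edge holds the heat pump. The other holds a source with $r=400$ and $\tau=50$, so that (ii) fails by a wide margin. With constant withdrawals the system is stable by \cite[Thm.~5]{QL}.

Now give slope $1$ to the node that feeds the source. The transfer function from $h^G$ to $\Vol\bar T$ becomes $(s^3+5s^2+9s+7)/(s^4+5s^3+9s^2+7s+1)$, and the characteristic polynomial of the area is proportional to
\[
50s^5+251s^4+555s^3+859s^2+957s+701 .
\]
The first column of its Routh array is, after rounding, $50$, $251$, $383.9$, $324.6$, $-11.7$, $701$. Two roots therefore have positive real part. Thus four compartments already suffice for a loss to cause instability.

\subsection{Case study 2: A weak connection in Mode 2}
Connect a Mode~2 heat pump by one line, with $b=B\cos\eta^*$, to a single bus with damping $D$ and no inertia. Then $Y_g(s)=D/(1+sD/b)$. The grid acts as a further first-order source with gain $mC_oD$ and time constant $D/b$, and \eqref{eq.closed} applies with this source included.

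Suppose there is one conventional source, with gain $r=mC_oD$ and time constant $\tau$, and that $D/b=7\tau$. Then $\Vol_c=18r\tau$, against $2r\tau$ in Mode~1. The critical volume tends to infinity as $|\eta^*|\to\pi/2$.

\section{Conclusion}\label{sec.concl}
For constant flows and secure operating points, average-temperature control is locally stable under all heating topologies and all nondecreasing losses exactly when at most one heat pump is converter-linked and each area has at least its critical volume. With first-order sources, a weighted or filtered average removes both restrictions and keeps the power sharing. In Mode~1, a second critical volume decides global contraction under time-varying flows. We have not obtained a global or time-varying result for Mode~2, and this remains open.

\section{Appendix}

\subsection{Mathematical definitions and auxiliary results}\label{ap.aux}
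We write $\Cp=\{s:\re s\ge0\}$, use $x^H$ for the conjugate transpose, and denote unit vectors by $\mathbf e_i$. A matrix is Metzler if its off-diagonal entries are nonnegative.

An \emph{exponential solution} is a complex solution of the linearized equations in which every variable is a constant multiple of $e^{st}$ and the line angles have the form $\eta_{ij}=\theta_i-\theta_j$. In Appendices~\ref{ap.aux}--\ref{ap.fix} the symbol of a variable denotes its amplitude in such a solution. Exponential stability means that there is no nonzero exponential solution with $s\in\Cp$.

For $s\in\Cp$, the states of the generators and sources are determined by their inputs, and $\re Y_j(s)\ge D_j>0$. The electrical equations become
\begin{equation}\label{eq.lingrid}
Y_j(s)\omega_j=-(L\theta)_j\ \ (j\in N_0),\qquad p_j^P=-(L\theta)_j\ \ (j\in H_2),\qquad sL\theta=L\omega .
\end{equation}
By Assumption~\ref{as.angle}, $L$ is positive semidefinite and its kernel is spanned by $\one$. We write $\omega_{H_2}$ and $p^P_{H_2}$ for the subvectors indexed by $H_2$.

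\begin{lem}[Grid]\label{lem.grid}
Let $s\in\Cp$.
\begin{enumerate}
\item[(i)] Every solution of \eqref{eq.lingrid} has $\re(\omega_{H_2}^Hp^P_{H_2})\le0$. If $H_2=\emptyset$, or if $\omega_{H_2}=p^P_{H_2}=0$, then all electrical amplitudes vanish.
\item[(ii)] If $H_2\neq\emptyset$ and $s\ne0$, each $\omega_{H_2}$ determines unique electrical amplitudes, and $p^P_{H_2}=-Y_g(s)\omega_{H_2}$. As $s\to0$, $sY_g(s)$ tends to a positive semidefinite matrix $L_r$ of rank $|H_2|-1$.
\item[(iii)] If $|H_2|=1$, then $Y_g$ is strictly proper, has no pole in $\Cp$, and satisfies $Y_g(0)>0$. The relation $p^P_{H_2}=-Y_g(s)\omega_{H_2}$ also holds at $s=0$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Since $\omega^HL\theta=\bar s\,\theta^HL\theta$, equation \eqref{eq.lingrid} gives
\[
\re(\omega_{H_2}^Hp^P_{H_2})=-\sum_{j\in N_0}\re Y_j(s)\,|\omega_j|^2-(\re s)\,\theta^HL\theta\le0 .
\]
In the stated cases this forces $\omega=0$. Then $L\theta=0$ by \eqref{eq.lingrid}, so the line angles vanish.

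(ii) We may take $\theta=\omega/s$. The matrix $Y+L_{00}/s$ has positive definite Hermitian part and is therefore invertible. Eliminating the buses in $N_0$ gives \eqref{eq.Yg}. Since $L_{00}$ is positive definite, $sY_g(s)$ tends to the Schur complement $L_r=L_{22}-L_{20}L_{00}^{-1}L_{02}$. This matrix is positive semidefinite and has rank $\operatorname{rank}L-|N_0|$.

(iii) Here $L_{02}=-L_{00}\one$. Summing the first two groups of equations in \eqref{eq.lingrid} gives $p^P_{H_2}=-\sum_{j\in N_0}Y_j\omega_j$, and hence $Y_g=\one^TY(sY+L_{00})^{-1}L_{00}\one$. This has no pole in $\Cp$, and $Y_g(0)=\sum_jY_j(0)>0$. At $s=0$ all frequencies are equal, so the same sum gives the relation there. Finally, $|sY_j|\ge D_j|s|$ shows that $sY_g\to L_{22}$ as $s\to\infty$ in $\Cp$.
\end{proof}

With $h=h^G+h^P$, the thermal equations of an area become $(sV+A_h+K)T=h$.

\begin{lem}[Heating system]\label{lem.heat}
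Let $s\in\Cp$.
\begin{enumerate}
\item[(i)] If $h=0$ and some average of $T$ with positive weights is zero, then $T=0$.
\item[(ii)] If $K\ne0$, then $\Vol\bar T=\sum_iG_i(s)h_i$, where $G_i(s)=\one^TV(sV+A_h+K)^{-1}\mathbf e_i$. Moreover $G_i(0)>0$, and $F_i(s):=1-sG_i(s)$ satisfies $|F_i(s)|<1$ for $s\ne0$.
\item[(iii)] If $K\ne0$, the function $G_{\rm av}=\sum_iV_iG_i/\Vol$ satisfies $\re G_{\rm av}(s)\ge0$ and $|G_i(s)-G_{\rm av}(s)|\le t_c$ for all $i$.
\end{enumerate}
\end{lem}
\begin{proof}
If $h=0$, the real part of $T^H(sV+A_h+K)T=0$ shows that $T$ is a multiple of $\one$ and that $T^HKT=0$. This proves (i). It also shows that the Metzler matrix $J=-(A_h+K)V^{-1}$ is Hurwitz when $K\ne0$.

(ii) The function $G_i$ is the Laplace transform of $u_i(t)=\one^Te^{tJ}\mathbf e_i\ge0$. We have $u_i(0)=1$, $u_i(\infty)=0$ and $-\dot u_i=\one^TKV^{-1}e^{tJ}\mathbf e_i\ge0$. Hence $G_i(0)>0$, and $F_i$ is the Laplace transform of the continuous probability density $-\dot u_i$. Such a transform has modulus less than one on $\Cp\setminus\{0\}$.

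(iii) Let $x=(sV+A_h+K)^{-1}V\one$. Then $\Vol G_{\rm av}=x^H(sV+A_h+K)^Hx$, which has nonnegative real part.

Next, $u_i(t)$ is the probability that the chain of Remark~\ref{rem.tc}, started at $i$ and killed at rate $K_l/V_l$ in compartment $l$, survives to time $t$. Let $\varrho_{il}$ be the time at which the chain without killing first reaches $l$ from $i$. Ignoring any killing before that time and using the strong Markov property gives
\[
u_i(t)\le\mathbb E\,u_l\big((t-\varrho_{il})_+\big).
\]
The right side is at least $u_l(t)$, and its integral over $t\ge0$ is $\mathbb E\varrho_{il}+\int_0^\infty u_l$. Hence $\int_0^\infty(u_i-u_l)_+\le\mathbb E\varrho_{il}$. Exchanging $i$ and $l$ and adding gives $|G_i-G_l|\le\int_0^\infty|u_i-u_l|\le t_c$. Averaging over $l$ completes the proof.
\end{proof}

\begin{lem}[Resonant loops]\label{lem.loop}
Fix an area of a design, a frequency $\nu>0$, and a complex number $z_k$ of modulus one for each source and for the heat pump. Put $t_0=2\pi/\nu$, and let $\Omega$ be a compact subset of $\{\re w>0\}$. There are single-loop realizations of the area, indexed by $\varepsilon>0$, whose only nonzero slope is $\varepsilon\Vol/t_0$ and for which
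\[
F_k(\ii\nu+\varepsilon w/t_0)\longrightarrow\frac{z_k}{1+w}\quad\text{as }\varepsilon\to0,\text{ uniformly in }w\in\Omega .
\]
\end{lem}
\begin{proof}
Choose $t_k\in[0,t_0)$ with $e^{-\ii\nu t_k}=z_k$. For large even $n$, take compartments $0,\dots,n-1$ of volume $\Vol/n$, of which the even ones are edges. Let the flow $q=\Vol/t_0$ run from $i$ to $i-1$ modulo $n$. Place the devices at distinct nonzero even positions $n_k$ with $n_k/n\to t_k/t_0$.

The only withdrawal is $h^L_0(T_0)=\one^Th^*+\varepsilon q(T_0-T_0^*)$, where $h^*=h^{G*}+h^{P*}$. Here $T^*$ is the solution of $A_hT^*=h^*-(\one^Th^*)\mathbf e_0$ with average $\bar T^*$. It exists because $A_h$ has range $\one^\perp$ and kernel spanned by $\one$. We thus have a realization.

Put $\phi=(1+st_0/n)^{-1}$. A unit injection at $n_k$ gives
\[
T_1=\phi^{n-1}T_0+\phi^{n_k}/q,\qquad(\phi^{-1}+\varepsilon)T_0=T_1 .
\]
Summing the thermal equations gives $F_k=\varepsilon qT_0$. Therefore
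\[
F_k(s)=\frac{\varepsilon\phi^{n_k}}{\phi^{-1}+\varepsilon-\phi^{n-1}}\ \longrightarrow\ \frac{\varepsilon e^{-st_k}}{1+\varepsilon-e^{-st_0}}\qquad(n\to\infty),
\]
uniformly on compact subsets of $\{\re s>0\}$. At $s=\ii\nu+\varepsilon w/t_0$ the limit equals $\varepsilon z_ke^{-\varepsilon wt_k/t_0}/(1+\varepsilon-e^{-\varepsilon w})$, which tends to $z_k/(1+w)$ uniformly on $\Omega$. It remains to choose $n$ large enough for each $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}\label{ap.main}
Consider a Mode~1 area or a sole Mode~2 area. Each $R_k$ with $k\in\mathcal S$ is real rational and proper, has no pole in $\Cp$, and has $R_k(0)>0$. For the heat pump this is Lemma~\ref{lem.grid}(iii). Put $\chi(s)=\Vol s+R(s)$. We first show that
\begin{equation}\label{eq.freq}
\Vol\ge\Vol_c\iff|\chi(\ii\nu)|\ge S(\ii\nu)\quad\text{for all }\nu>0 .
\end{equation}
Let $Z$ be the square root in \eqref{eq.Vc}. Since $S\ge|R|$, we have $Z\ge|\im R|$, and so $\Vol\nu+\im R>-Z$. The inequality $|\chi|\ge S$ says that $|\Vol\nu+\im R|\ge Z$. It is therefore equivalent to $\Vol\nu+\im R\ge Z$, which proves \eqref{eq.freq}.

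\emph{Sufficiency.} Let $\Vol\ge\Vol_c$. For $\nu>0$ we have just seen that $\im\chi(\ii\nu)\ge0$. Also $\chi(\ii\nu)\ne0$, since otherwise $S=0$ and then $\chi=\ii\Vol\nu\ne0$. As $\chi(0)>0$ and $\chi(s)\sim\Vol s$ at infinity, the argument of $\chi(\ii\nu)$ increases by $\pi$ as $\nu$ runs from $-\infty$ to $\infty$. It increases by the same amount along an infinitely large right semicircle with the same endpoints. By the argument principle, $\chi$ has no zero in $\Cp$.

Now apply the maximum modulus principle to $\sum_kz_kR_k/\chi$, for arbitrary constants with $|z_k|=1$. This function vanishes at infinity and has modulus at most one on the imaginary axis. We obtain
\begin{equation}\label{eq.dom}
S(s)\le|\chi(s)|\quad\text{and}\quad\chi(s)\ne0\qquad\text{for all }s\in\Cp .
\end{equation}

Take an exponential solution with $s\in\Cp$. Suppose that the only injections in the area are $h_k=-R_k\bar T$ for $k\in\mathcal S$. We claim that $\bar T=0$. If $K=0$, summing the thermal equations gives $\chi(s)\bar T=0$, and the claim follows. If $K\ne0$, Lemma~\ref{lem.heat}(ii) gives
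\begin{equation}\label{eq.char}
\Big(\Vol+\sum_{k\in\mathcal S}G_k(s)R_k(s)\Big)\bar T=0 .
\end{equation}
The bracket is positive at $s=0$. For $s\ne0$ it equals $(\chi-\sum_kF_kR_k)/s$. This is nonzero because $|\sum_kF_kR_k|\le S\max_k|F_k|<|\chi|$ by \eqref{eq.dom}. The claim is proved. It implies $h=0$, and then $T=0$ by Lemma~\ref{lem.heat}(i).

By Lemma~\ref{lem.grid}, the claim applies to the Mode~2 area, if there is one, and gives $\omega_{H_2}=p^P_{H_2}=0$. All electrical amplitudes then vanish by Lemma~\ref{lem.grid}(i). In particular the Mode~1 heat pumps inject nothing, so the claim applies to their areas too. The exponential solution is zero, as required.

\emph{The condition of Remark~\ref{rem.tc}.} For first-order sources and $s\in\Cp$ we have $\re R_k\ge|R_k|^2/r_k$. The Cauchy--Schwarz inequality gives $0<S^2\le(\sum_kr_k)\re R$, and in particular $\chi(s)\ne0$. If $K\neq0$, multiply the bracket in \eqref{eq.char} by the conjugate of $R$. By Lemma~\ref{lem.heat}(iii), the real part of the product is at least
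\[
\Vol\re R-t_cS^2\ge\Big(\Vol-t_c\sum_kr_k\Big)\re R>0 .
\]
The claim therefore holds for this area as well.

\emph{Necessity of (ii).} The Jacobian is block triangular. It has one diagonal block for the grid together with the Mode~2 areas, and one for each Mode~1 area. It suffices to make one block unstable. The areas outside that block can be realized by the loops of Lemma~\ref{lem.loop} with zero slope.

Suppose that a Mode~1 area or a sole Mode~2 area has $\Vol<\Vol_c$. By \eqref{eq.freq}, $|\chi(\ii\nu)|<S(\ii\nu)$ on an interval of frequencies. Choose $\nu$ in this interval with $\chi(\ii\nu)\ne0$. Choose $z_k$ so that $z_kR_k(\ii\nu)/\chi(\ii\nu)\ge0$ for $k\in\mathcal S$, and put $w_0=S(\ii\nu)/|\chi(\ii\nu)|-1>0$. For the loops of Lemma~\ref{lem.loop} and $s=\ii\nu+\varepsilon w/t_0$,
\[
\chi(s)-\sum_{k\in\mathcal S}F_k(s)R_k(s)\longrightarrow\chi(\ii\nu)\Big(1-\frac{1+w_0}{1+w}\Big)\qquad(\varepsilon\to0),
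\]
uniformly on a small closed disk about $w_0$. By Rouch\'e's theorem, the left side has a zero in this disk for all small $\varepsilon$, and there $\re s>0$. The bracket in \eqref{eq.char} vanishes at this $s$. Hence $\bar T=1$, $h_k=-R_k(s)$ and $T=(sV+A_h+K)^{-1}h$ define an eigenvector of the block. In Mode~2, its electrical part is supplied by Lemma~\ref{lem.grid}(ii).

\emph{Necessity of (i).} Let $|H_2|\ge2$, and put $\hat M_j=\Vol_j/(m_jC_{o,j})$ for $j\in H_2$. For $\re s>0$, an area with $K\ne0$ satisfies $\Vol s\bar T=\sum_i(1-F_i)h_i$. By \eqref{eq.mode2} and Lemma~\ref{lem.grid}(ii), such an $s$ is an eigenvalue whenever the system
\begin{equation}\label{eq.multi}
\hat M_js\,\omega_j+\sum_{k\text{ in area }j}\frac{(1-F_k)R_k}{m_jC_{o,j}}\,\omega_j+(1-F_{P,j})\,(Y_g\omega_{H_2})_j=0,\qquad j\in H_2,
\end{equation}
has a nonzero solution. Here $k$ runs over the conventional sources, and $F_{P,j}$ belongs to the heat pump edge. With $\hat M=\diag(\hat M_j)$, define
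\[
\Lambda(\nu)=\ii\nu\,\hat M^{-1}\Big[\diag\Big(\sum_{k\text{ in area }j}\frac{R_k(\ii\nu)}{m_jC_{o,j}}\Big)+Y_g(\ii\nu)\Big].
\]
As $\nu\to0$, this matrix tends to $\hat M^{-1}L_r$. The limit has an eigenvalue $\lambda_0>0$, because $L_r$ is positive semidefinite and nonzero. So $\Lambda(\nu)$ has an eigenvalue $\lambda(\nu)\to\lambda_0$, and the number $\zeta=1-\nu^2/\lambda(\nu)$ satisfies $|\zeta|^2=1-2\nu^2/\lambda_0+o(\nu^2)$. Fix a small $\nu$ with $0<|\zeta|<1$.

Apply Lemma~\ref{lem.loop} in every Mode~2 area, with all $z_k$ equal to $z=\zeta/|\zeta|$. Multiply \eqref{eq.multi} by $s/\hat M_j$ and set $s=\ii\nu+\varepsilon w/t_0$. On a small disk about $w_0=1/|\zeta|-1>0$, the determinant of the system converges uniformly to
\[
\det\Big[-\nu^2I+\Big(1-\frac z{1+w}\Big)\Lambda(\nu)\Big].
\]
This function vanishes at $w_0$, where $1-z/(1+w_0)=\nu^2/\lambda(\nu)$. It is not identically zero, being a polynomial in $1-z/(1+w)$ with nonzero constant term. Rouch\'e's theorem again gives an eigenvalue with $\re s>0$ for all small $\varepsilon$.

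In both constructions the slopes tend to zero with $\varepsilon$. This proves the last assertion of the theorem.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop.Vc}}\label{ap.Vc}
For every $k\in\mathcal S$ write $r_k=R_k(0)$ and $\tau_k=-R_k'(0)/r_k$, which agrees with the notation for first-order sources. Put $r=\sum_kr_k$. All transfer functions are evaluated at $\ii\nu$. As $\nu\to0$,
\[
-\im R_k=r_k\tau_k\nu+o(\nu),\qquad|R_k|-\re R_k=\frac{(\im R_k)^2}{|R_k|+\re R_k}=\tfrac12r_k\tau_k^2\nu^2+o(\nu^2).
\]
Since $Z^2=(S-\re R)(S+\re R)$ and $S+\re R\to2r$, the quotient in \eqref{eq.Vc} tends to the right side of \eqref{eq.closed}. The quotient is continuous on $(0,\infty)$ and tends to zero at infinity. Hence $\Vol_c$ is finite and is at least the right side of \eqref{eq.closed}.

Now suppose that each $\varphi_k=R_k/r_k$ is the Laplace transform of a probability measure on $[0,\infty)$, as it is for first-order sources. The mean of this measure is $\tau_k$, so $|\varphi_k|\le1$ and $|1-\varphi_k|\le\tau_k\nu$. It follows that $-\im\varphi_k\le\tau_k\nu$ and
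\[
2(|\varphi_k|-\re\varphi_k)\le1+|\varphi_k|^2-2\re\varphi_k=|1-\varphi_k|^2\le\tau_k^2\nu^2 .
\]
Thus $-\im R\le\nu\sum_kr_k\tau_k$ and $Z^2\le r\nu^2\sum_kr_k\tau_k^2$ for all $\nu>0$. This proves \eqref{eq.closed}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm.fix}}\label{ap.fix}
Take an exponential solution with $s\in\Cp$.

(a) Multiply the thermal equations by $v^T$ and use \eqref{eq.perron}. With $v_P$ the entry of $v$ at the heat pump edge, we get
\[
\Big(\Vol(s+\gamma)+\sum_{k\in E_h^G}\frac{v_kr_k}{1+\tau_ks}\Big)T^v=v_PC_{o,j}\,p_j^P .
\]
The bracket has positive real part. In Mode~2 we have $\omega_j=m_jT^v$, so $\re(\omega_j^Hp_j^P)\ge0$, with equality only if $T^v=0$. By Lemma~\ref{lem.grid}(i), $T^v=0$ and $p_j^P=0$ in every Mode~2 area, and all electrical amplitudes vanish. The displayed equation then gives $T^v=0$ in the Mode~1 areas. Thus $h=0$ everywhere, and $T=0$ by Lemma~\ref{lem.heat}(i).

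With $v=\one$ and $\gamma=0$, the same argument shows that the reference system is exponentially stable.

(b) In each area put $y=\Vol(\hat T-\bar T)/\tau_f$, so that \eqref{eq.filter} reads $\Vol s\hat T=\one^Th-y$. The grid, the controllers and the filters form the reference system with input $y$. Hence \eqref{eq.Gamma} holds with $\hat T$ in place of $\bar T$.

In an area with $K=0$ we have $\Vol s\bar T=\one^Th$. This gives $(1+\tau_fs)y=0$, so $y=0$. In an area with $K\ne0$ we have $\tau_fy=\Vol\hat T-\sum_iG_ih_i$. Substituting $\one^Th=\Vol s\hat T+y$ gives
\[
(\tau_f+G_{\rm av})\,y=(1-sG_{\rm av})\,\Vol\hat T-\sum_i(G_i-G_{\rm av})h_i .
\]
By Lemma~\ref{lem.heat}, $|\tau_f+G_{\rm av}|\ge\tau_f$, $|1-sG_{\rm av}|\le1$ and $|G_i-G_{\rm av}|\le t_c$. Therefore $\tau_f|y|\le(\Gamma_T+t_c\Gamma_h)\|y\|_\infty$.

Taking the area with the largest $|y|$ shows that $y=0$ in all areas. All amplitudes of the reference system then vanish, so $h=0$ and $\bar T=\hat T=0$. Lemma~\ref{lem.heat}(i) gives $T=0$.\hfill$\square$

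\subsection{Proof of Theorem~\ref{thm.global}}\label{ap.global}
For two solutions let $x=V\Delta T$, $W=\one^Tx$ and $h_k=\Delta h_k^G$. The difference of the withdrawals is $K(t)\Delta T$, where $K(t)$ is diagonal, nonnegative and bounded by the Lipschitz constant. Hence
\begin{equation}\label{eq.diff}
\dot x=-\big(A_h(t)+K(t)\big)V^{-1}x+\sum_kh_k\mathbf e_k+\Delta h^P,\qquad\tau_k\dot h_k=-h_k-r_kW/\Vol .
\end{equation}

(a) We turn \eqref{eq.diff} into a closed compartmental system. The function $\psi$ in \eqref{eq.Vg} is continuous and tends to infinity at both ends of its interval, so $\psi(\sigma)=\Vol$ for some $\sigma$. The numbers $\beta_k=r_k/(\Vol(1-\sigma\tau_k))$ are positive, and their sum is $\sigma$. Define
\[
g_k=\frac{\tau_kh_k}{1-\sigma\tau_k},\qquad y=-W-\sum_kg_k .
\]
Substitution in \eqref{eq.diff} gives
\begin{align*}
\dot x&=-(A_h+K)V^{-1}x+\sum_k(1/\tau_k-\sigma)g_k\mathbf e_k+\Delta h^P,\\
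\dot g_k&=-g_k/\tau_k+\beta_k\Big(y+\sum_lg_l\Big),\\
\dot y&=\one^TKV^{-1}x-\sigma y-\one^T\Delta h^P .
\end{align*}
For $\xi=(x,g,y)$ this has the form $\dot\xi=\mathcal M(t)\xi+f$. The matrix $\mathcal M(t)$ is Metzler with zero column sums, and $\one^T\xi=\one^Tf=0$.

Consider the directed graph whose arcs are $y\to g_k$, the arc from $g_k$ to the edge of source $k$, and the flows between compartments. Every vertex has a path to a fixed compartment $i_0$. Let $\mathcal N$ have the entry $1$ in position $(i,l)$ for each arc $l\to i$, and zeros elsewhere. The bounds on the flows and on $K(t)$ give constants $c_0,c_1>0$, independent of the two solutions, such that $\mathcal M(t)\ge-c_1I+c_0\mathcal N$ entrywise.

The transition matrices of $\mathcal M$ are column stochastic, so they do not increase the $\ell^1$ norm. Over any interval of unit length, the transition matrix $\Psi$ is entrywise at least $e^{-c_1}e^{c_0\mathcal N}$. Its row $i_0$ is therefore bounded below by a constant $\kappa\in(0,1)$. If $\one^T\xi=0$, then $\Psi\xi=(\Psi-\kappa\mathbf e_{i_0}\one^T)\xi$. The latter matrix is nonnegative with column sums $1-\kappa$, so
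\[
\|\Psi\xi\|_1\le(1-\kappa)\|\xi\|_1 .
\]
Variation of constants now gives \eqref{eq.iss}, because $\|\xi\|_1$ is a norm of $\Delta X$.

(b) We first show that the lossless loop overshoots. Consider
\begin{equation}\label{eq.lossless}
\dot W=\sum_kh_k,\qquad\tau_k\dot h_k=-h_k-r_kW/\Vol .
\end{equation}
This system is exponentially stable, since $\re\chi>0$ on $\Cp$. For $W(0)=-1$ and $h(0)=0$, the Laplace transform of $-W$ is $\Vol/\chi(s)$. As $\Vol<\Vol_g$, we have $\chi(-\sigma)=\sigma(\psi(\sigma)-\Vol)>0$ for $0<\sigma<1/\tau_{\max}$. So $\Vol/\chi$ has no pole in $[-1/\tau_{\max},\infty)$, and it vanishes at $-1/\tau_{\max}$.

By Landau's theorem \cite[Ch.~II, \S5]{Widder}, a finite abscissa of convergence of the Laplace transform of a nonnegative function is a singular point of the transform. If $-W$ were nonnegative, its transform would thus converge at $-1/\tau_{\max}$ and be positive there. This is a contradiction. Hence $W(t_1)>0$ for some $t_1>0$, and we put $\mu=1+W(t_1)>1$.

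We now build a network that accumulates this overshoot. A \emph{link} is a pair of opposite edges that carry the same flow. Take a hub node, two tank nodes and a drain node. Link the hub to both tanks, and link tank~1 to the drain. Place each source, and the heat pump, on its own link from the hub to a further node. The compartments other than the tanks have a common small volume, and the tanks share the rest of $\Vol$ equally. The only withdrawal is $\lambda T_i$ at the drain, where $\lambda$ is large.

Active links carry the flow $\lambda$. For the moment, the other links carry no flow. One period has three phases:
\begin{itemize}
\item In phase 0, of length $\lambda^{-1/2}$, only the link to the drain is active.
\item In phase $j=1,2$, of length $t_j$, the links of the devices and the link from the hub to tank $j$ are active. Here $t_1$ is as above and $t_2$ is large.
\end{itemize}
For $\Delta h^P=0$, the system \eqref{eq.diff} in phase $j$ has a constant matrix $\mathcal A+\lambda\mathcal B_j$, where $\mathcal A$ describes the system without flows and withdrawal. As $t\to\infty$, $e^{t\mathcal B_j}$ converges to a projection $\Pi_j$. This projection leaves $h$ unchanged and acts on the groups of compartments joined by active links. It empties the group that contains the drain, and it distributes the heat of every other group in proportion to volume.

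As $\lambda\to\infty$, the transition matrix of phase 0 tends to $\Pi_0$, by variation of constants. For $j=1,2$ it tends to $e^{t_j\Pi_j\mathcal A}\Pi_j$. This is Tikhonov's theorem \cite[Thm.~11.1]{Khalil} for a linear system, applied in the splitting $\ker\mathcal B_j\oplus\operatorname{ran}\mathcal B_j$, on whose second summand $\mathcal B_j$ is Hurwitz.

Next let the small volume tend to zero. This does not change $\mathcal A$. In the limit, $\Pi_j$ moves all the heat in the group of the hub into tank $j$, for $j=1,2$. During phase $j$, all injected heat then enters tank $j$, the other contents stay constant, and $(W,h)$ obeys \eqref{eq.lossless}. Finally let $t_2\to\infty$. The limit exists because \eqref{eq.lossless} is exponentially stable, and phase 2 then ends with $W=0$ and $h=0$.

Apply the limiting period map to the state with content $1$ in tank~1, content $-1$ in tank~2, and all other entries zero. Phase 0 empties tank~1 and leaves $W=-1$. Phase 1 brings the content of tank~1 to $\mu$. Phase 2 brings the content of tank~2 to $-\mu$. The state is thus an eigenvector with eigenvalue $\mu>1$.

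Having an eigenvalue of modulus greater than one is an open property of matrices. It therefore persists when we choose, in this order, a finite $t_2$, a positive small volume, a finite $\lambda$, and a small positive flow on the inactive links. The resulting flows are admissible and periodic, and \eqref{eq.diff} has an exponentially growing solution.\hfill$\square$

\subsection{Proofs of Proposition~\ref{prop.share} and Corollary~\ref{cor.general}}\label{ap.rest}
\emph{Proposition~\ref{prop.share}.} At an equilibrium all frequencies equal some $\omega^*$. Let $\vartheta$ be the value of the control signal of an area. Then $Q_{e,j}p_j^{G*}=-\omega^*$, $p_j^{U*}=D_j\omega^*$ and $h_k^{G*}=-r_k\vartheta$. Also $p_j^{P*}=a_j\omega^*$ in Mode~1, and $\vartheta=\omega^*/m_j$ in Mode~2. These are the stationarity conditions of the stated problems. The multiplier is $\omega^*$ for the electric balance, $\omega^*/C_{o,j}$ for a Mode~2 heat balance, and $\vartheta$ for a Mode~1 heat balance. Summing the bus equations, and summing \eqref{eq.heat}, gives feasibility. The problems are convex, so these conditions are sufficient.\hfill$\square$

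\emph{Corollary~\ref{cor.general}.} Appendix~\ref{ap.aux} and the proof of Theorem~\ref{thm.main} use only three facts about the devices. Their states are determined by their inputs for $s\in\Cp$. The inequality $\re Y_j\ge D_j$ holds on $\Cp$. Each $R_k$ is real rational, proper and without poles in $\Cp$, with $R_k(0)>0$. Assumption~\ref{as.general} provides all three, and the first part of Appendix~\ref{ap.Vc} needs nothing more. A nondecreasing step response makes $R_k/R_k(0)$ the Laplace transform of a probability measure, so the second part of Appendix~\ref{ap.Vc} gives \eqref{eq.closed}.\hfill$\square$

\end{document}
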